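# Graphic Lasso: Generic Identifiability for Multi-Layer Model with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## 1 Discussion about Hidden Nodes

Consider $K$ centered Gaussian layers on $p$ nodes. In the multi-layer model of Hu [1], the rank $r\ge1$ is given, and layer $k$ has precision matrix

$$\Omega^k=\Theta_0+\sum_{l=1}^r u_{lk}\Theta_l .\tag{1}$$

The cores $\Theta_l$ and the loadings $u_{lk}$ are unknown. Hu asks when they are determined by the matrices $\Omega^k$. We ask what is determined when only the nodes $O=\{1,\dots,m\}$, $m\ge2$, are measured, so that the data give only

$$\Sigma^k=\big((\Omega^k)^{-1}\big)_{OO},\qquad k=1,\dots,K.$$

Marginalization destroys the linear structure (1). Nevertheless, we show that for a generic connected network with $p\ge r+2$ and enough layers, any $r+1$ observed nodes determine the smallest model that fits, up to changes of basis. There is no upper limit on the number of hidden nodes.

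For $x=(x_0,\dots,x_r)$, write

$$\Theta(x)=\sum_{l=0}^r x_l\Theta_l,\qquad f(x)=\det\Theta(x),\qquad \Sigma(x)=x_0\big(\Theta(x)^{-1}\big)_{OO}.$$

With $z_k=(1,u_{1k},\dots,u_{rk})$, we have $\Omega^k=\Theta(z_k)$ and $\Sigma^k=\Sigma(z_k)$. The matrix $M^k=(\Sigma^k)^{-1}$ is the Schur complement of the hidden block of $\Omega^k$.

A *model* consists of $r+1$ real symmetric cores and real loadings such that every $\Omega^k\succ0$. Two models on $p$ nodes are *equivalent* if

$$\Theta'(y)=T^T\Theta(Ay)T,\qquad z_k=Az_k'\quad\text{for all }k,\tag{2}$$

where $A$ and $T$ are real and invertible, the first row of $A$ is $(1,0,\dots,0)$, and the first $m$ rows of $T$ are $(I_m,0)$. Thus $A$ is an affine change of the loadings and $T$ is a linear change of the hidden variables. Neither changes any $\Sigma^k$.

Sparsity is described by graphs $G_0,\dots,G_r$ on $[p]$. The free entries of $\Theta_l$ are its diagonal and the edges of $G_l$, and its other entries are zero. Let $\theta$ list all $s=(r+1)p+\sum_l|G_l|$ free entries, where $|\cdot|$ counts edges. The *graph of the model* is $G=\bigcup_lG_l$. The model is *generic* if $\theta$ and the loadings are algebraically independent over $\mathbb Q$. This excludes a Lebesgue null set.

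The number of observed nodes that we need depends on the sparsity.

1. **No sparsity.** Every $G_l$ is complete. We require $m(m+1)/2>r$.

2. **Common support.** Every $G_l$ equals $G$. Let $\kappa$ be the dimension of $\{(\Omega^{-1})_{OO}:\Omega\succ0\text{ supported on }G\}$. We require $\kappa>r$. For connected $G$, this holds whenever $m\ge r/2+1$ (Remark 4). Case 1 is the special case $\kappa=m(m+1)/2$.

3. **Arbitrary supports.** We require $m\ge r+1$.

**Theorem 1.1.** *Suppose the true model is generic, $G$ is connected, $p\ge r+2$, and one of the three cases holds. Consider any model on $p'$ nodes with the same $\Sigma^1,\dots,\Sigma^K$, whose cores have in total fewer than $K$ nonzero entries on or above their diagonals. Then $p'\ge p$. If $p'=p$, the two models are equivalent.*

**Remark 1.** The competing model need not be generic, and its supports are arbitrary. Under the constraints $\|\Theta_0\|_0\le b_0$ and $\|\Theta_l\|_0\le b$ of [1], it is enough that $K>b_0+rb$. The feasible fit with the fewest nodes then gives the number of hidden nodes, the loadings and the cores, up to (2). For $r=2$ and a common support, any two nodes are enough. Some minimality is needed, since independent hidden nodes can always be added.

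**Remark 2.** Earlier results based on covariances bound the hidden dimension in terms of the observed one. Sparse plus low-rank decomposition [2] needs fewer hidden nodes than observed nodes. Second-order source separation [3] allows at most quadratically many sources. The multi-environment result [4] and the covariate-dependent model [5] use an injective map from latent to observed variables.

The closest result that we know is [6], which identifies arbitrarily many latent variables from two observed ones. It needs non-Gaussian noise and a perfect intervention on every latent variable. Theorem 1.1 uses only Gaussian covariances, with no interventions and no observed covariates. The low rank in (1) takes their place.

## 2 Proof of the identifiability

Throughout this section the true model is generic and $G$ is connected. Let $F=\mathbb Q(\theta)$. We use one elementary fact repeatedly.

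**(C)** Every cofactor of a symmetric matrix with indeterminate entries on the diagonal and on the edges of $G$ is a nonzero polynomial.

Indeed, $(I-\varepsilon\,\mathrm{Adj}_G)^{-1}$ is entrywise positive for small $\varepsilon>0$, where $\mathrm{Adj}_G$ is the adjacency matrix.

Proposition 1 will show that the true loadings are rational functions of the competing ones. Propositions 2 and 3, which are the main step, show that a nonlinear function costs extra hidden nodes. Proposition 4 then recovers the cores.

**Proposition 1.** *In each of the three cases, there are polynomials $P_0,\dots,P_r$ over $F$ such that $P_0(\Sigma(x))\not\equiv0$ and $x_l/x_0=P_l(\Sigma(x))/P_0(\Sigma(x))$.*

*Proof.* Let $z=z_1$. Since $z$ is generic over $F$, it suffices to show that its coordinates lie in $F(\Sigma(z))$. If they do not, an automorphism of $\mathbb C$ fixing this field sends $z$ to some $\tilde z\ne z$, and $\Sigma(\tilde z)=\Sigma(z)$. Let $L=\mathbb Q(z,\tilde z)$. As $\theta$ is algebraically independent over $\mathbb Q(z)$,

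$$\operatorname{trdeg}_L L(\theta)\ge s-r.\tag{3}$$

The vectors $z,\tilde z$ have first coordinate 1, so they are linearly independent. Extend them to a basis of $L^{r+1}$.

In case 3, for each $i\in O$, replace the entries $(\Theta_l)_{ii}$, $0\le l\le r$, by the values of $\Theta(\cdot)_{ii}$ on this basis. This is an invertible $L$-linear change of $\theta$. Equality of the two Schur complements expresses $\Theta(\tilde z)_{ii}$ rationally in $\Theta(z)_{ii}$ and entries off the observed diagonal. Hence $\operatorname{trdeg}_LL(\theta)\le s-m$, which contradicts (3).

In cases 1 and 2, replace the cores by the values of $\Theta$ on the basis. Each value has $s/(r+1)$ free entries. Those of $\Theta(\tilde z)$ are algebraically independent over $\mathbb Q$, so they have transcendence degree $s/(r+1)-\kappa$ over $\mathbb Q(\Sigma(\tilde z))$. This field is contained in $\mathbb Q(\Theta(z))$. Hence $\operatorname{trdeg}_LL(\theta)\le s-\kappa$, which again contradicts (3). □

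**Proposition 2.** *Let $\psi_0,\dots,\psi_r\in\mathbb C[y_0,\dots,y_r]$ be algebraically independent forms of the same degree with no common factor, and let $J$ be their Jacobian determinant. Suppose $J/f(\psi)$ has a pole along an irreducible polynomial $t$. Then this pole is simple, and every diagonal entry of $\Sigma(\psi)$ has a pole along $t$.*

*Proof.* Let $R=\mathbb C[y]_{(t)}$, and let a bar denote reduction modulo $t$.

*Step 1: differentiation in both $y$ and $\theta$.* The $s$ partial derivatives on $\mathbb Q(\theta)$ extend to derivations of $\mathbb C$. Let them act on $\mathbb C(y)$ through the coefficients. Together with the $\partial/\partial y_l$, they give $N=s+r+1$ derivations, each mapping $R$ into $R$. Let $\mathrm dg$ be the vector of the $N$ derivatives of $g$. The chain rule holds for rational functions over $\mathbb Q$, and we identify an $N$-fold wedge product with a determinant.

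For $g_i\in R$ and $h_i\in\mathbb C(y)^\times$, we claim the following.

**(P)** The product $\mathrm dg_1\wedge\dots\wedge\mathrm dg_a\wedge\frac{\mathrm dh_1}{h_1}\wedge\dots\wedge\frac{\mathrm dh_{N-a}}{h_{N-a}}$ has at most a simple pole along $t$. It has no pole if $\bar g_1,\dots,\bar g_a$ are algebraically dependent over $\mathbb Q$.

Each $\mathrm dh_i/h_i$ is an integer multiple of $\mathrm dt/t$ plus a vector over $R$. So every polar term is $t^{-1}\mathrm dt\wedge\mathrm dg_1\wedge\dots\wedge\mathrm dg_a$ wedged with vectors over $R$. This proves the first assertion.

For the second, take a nonzero polynomial $P$ over $\mathbb Q$ of least degree with $P(g)=tc$, $c\in R$. By minimality, some partial derivative, say $\partial_1P(g)$, is a unit. The identity $\sum_i\partial_iP(g)\,\mathrm dg_i=c\,\mathrm dt+t\,\mathrm dc$ then shows that $\mathrm dt\wedge\mathrm dg_1\wedge\dots\wedge\mathrm dg_a$ is divisible by $t$.

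*Step 2: Gaussian elimination.* Choose $j$ such that $\psi_j$ is a unit, and put $B=\Theta(\psi)$. Let $w$ list $\psi_0,\dots,\psi_r$ and all free entries other than the diagonal of $\Theta_j$. Let $\mathrm dw$ be the wedge product of their $N-p$ derivative vectors.

Order the nodes in any way, and let $\pi_i=\det B_{[i]}/\det B_{[i-1]}$ be the ratios of leading principal minors. They are nonzero, because $\Theta(z_1)\succ0$ and the $\psi_l$ are algebraically independent.

Modulo the derivative vectors of $w$, we have $\mathrm dB_{ii}\equiv\psi_j\,\mathrm d(\Theta_j)_{ii}$. Moreover, $\pi_i-B_{ii}$ is a rational function over $\mathbb Q$ of $B_{11},\dots,B_{i-1,i-1}$ and $w$. Since $f(\psi)=\prod_i\pi_i$, it follows that

$$\psi_j^{\,p}\,\frac{J}{f(\psi)}=\pm\,\alpha_1\wedge\dots\wedge\alpha_p\wedge\mathrm dw\qquad\text{for every choice of }\ \alpha_i\in\Big\{\frac{\mathrm dB_{ii}}{\pi_i},\frac{\mathrm d\pi_i}{\pi_i}\Big\}.\tag{4}$$

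Taking the second choice for every $i$, (P) shows that the pole is simple.

Suppose some $\pi_i$ had a pole along $t$. Take the first choice for this $i$ only. The factor $1/\pi_i\in tR$ would cancel the simple pole allowed by (P), and (4) would have no pole. Therefore

$$\pi_i\in R\quad\text{for every }i\text{ and every ordering of the nodes.}\tag{5}$$

*Step 3: connectivity.* We have $\det\bar B=0$. Let $S$ be a minimal set of nodes whose principal submatrix $\bar B_S$ is singular. List $S$ first and put $i=|S|$. Then $\pi_1,\dots,\pi_{i-1}$ are units.

In (4), take the first choice for the indices below $i$ and the second for the rest. By (P), the elements $\bar B_{11},\dots,\bar B_{i-1,i-1},\bar w$ are algebraically independent over $\mathbb Q$. In particular, every $\psi_l$ is a unit. Each edge entry of $B$ contains a free entry that occurs in no other edge entry. Thus $\bar B_{11},\dots,\bar B_{i-1,i-1}$ and all $\bar B_{ab}$, $ab\in G$, are algebraically independent as well.

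Suppose $S\ne[p]$. List next a node adjacent to $S$, and let $\beta\neq0$ be its column in $\bar B$, restricted to $S$. Let $\xi$ be the kernel vector of $\bar B_S$ with $\xi_i=1$. The adjugate of $\bar B_S$ is $c\,\xi\xi^T$ with $c\ne0$. Its diagonal has no zero by minimality of $S$, so $\xi$ has no zero entry.

The vector $\xi$ is rational in $\bar B_{11},\dots,\bar B_{i-1,i-1}$ and the edge entries inside $S$. The nonzero entries of $\beta$ are algebraically independent of these, so

$$\det\bar B_{[i+1]}=-c\,(\beta^T\xi)^2\ne0 .$$

Then $\pi_{i+1}$ has a pole, contrary to (5).

Hence $S=[p]$, and every proper principal minor of $B$ is a unit. So $\Sigma_{aa}(\psi)=\psi_0\det B_{[p]\setminus a}/\det B$ has a pole along $t$ for every $a\in O$. □

**Proposition 3.** *Let $\psi$ be as in Proposition 2, of degree $e$. If a model on $p'$ nodes satisfies $\Sigma'(y)=\Sigma(\psi(y))$, then*

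$$p'\ge p+(e-1)(p-r-1).\tag{6}$$

*If $p'=p\ge r+2$, then $e=1$ and $\psi_0$ is a constant multiple of $y_0$.*

*Proof.* The form $J$ is nonzero and has degree $(r+1)(e-1)$. So the denominator of $J/f(\psi)$, in lowest terms, has degree at least $pe-(r+1)(e-1)$. By Proposition 2, this denominator has no repeated factor, and each of its factors is a pole of $\Sigma'$. It therefore divides $f'=\det\Theta'$, which has degree $p'$. This proves (6).

If $p'=p\ge r+2$, then (6) gives $e=1$, and the same divisibility gives $f'=c\,f(\psi)$ for a constant $c\neq0$. Let $g$ and $g'$ be the minors of $\Theta$ and $\Theta'$ with nodes 1 and 2 removed. By Jacobi's identity, the leading $2\times2$ minor of $\Sigma$ is $x_0^2g/f$. Hence

$$c\,\psi_0^2\,g(\psi)=y_0^2\,g'(y).$$

The form $g$ has no repeated factor. Indeed, this is a Zariski open condition on $\theta$, defined over $\mathbb Q$, and it holds for diagonal cores with pairwise non-proportional forms $\Theta(x)_{aa}$. Since $\psi$ is linear and invertible, $y_0$ must divide $\psi_0$. □

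**Proposition 4.** *Let $\Theta'$ have real symmetric $p\times p$ cores, with $\Sigma'(x)=\Sigma(x)$ and $\Theta'(z_1)\succ0$. Then $\Theta'(x)=T^T\Theta(x)T$ for a matrix $T$ as in (2).*

*Proof. Step 1: for $r\ge2$, the ring $\mathbb C[x]/(f)$ is a normal domain.* Let $x\in\mathbb C^{r+1}$ satisfy $f(x)=0$, $\nabla f(x)=0$ and $x_j\ne0$. Put $B=\Theta(x)$. Applying the derivation $\partial/\partial(\Theta_j)_{aa}$ of $\mathbb C$ to $f(x)=0$ gives $\det B_{[p]\setminus a}=0$ for every $a$.

A symmetric matrix has a nonsingular principal submatrix $B_S$ whose size is its rank. Here $|S|\le p-2$, and the Schur complement of $B_S$ vanishes.

The field $\mathbb Q(\theta,x)$ is generated by $s+r+1$ elements: the diagonal of $B$, the coordinates of $x$, and the free entries other than the diagonal of $\Theta_j$. The diagonal of the Schur complement expresses each $B_{aa}$, $a\notin S$, through the remaining generators. If $|S|=p-2$, its off-diagonal entry gives a relation among those remaining generators, and this relation is nontrivial by (C). In either case, $\operatorname{trdeg}_FF(x)\le r-2$.

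So the singular locus of the $r$-dimensional hypersurface $\{f=0\}$ has dimension at most $r-2$. By Serre's criterion, a hypersurface that is regular in codimension one is normal. A normal cone is irreducible, because it is connected.

*Step 2: a rational change of basis.* Choose real linear coordinates $(\tau,y_1,\dots,y_r)$ in which $z_1=(1,0,\dots,0)$. Write

$$\Theta=C^T(\tau I-H(y))C,\qquad V=C^{-T}(I_m,0)^T,$$

with $C$ real and $H$ symmetric and linear in $y$. Do the same for $\Theta'$. Expanding $(\Theta^{-1})_{OO}=V^T(\tau I-H)^{-1}V$ in powers of $1/\tau$ gives

$$V^TH^iV=V'^TH'^iV'\qquad\text{for all }i\ge0.\tag{7}$$

Let $v$ be the first column of $V$, and let $W=(v,Hv,\dots,H^{p-1}v)$. Proposition 2, applied to the identity map, shows that $v^T(\tau I-H)^{-1}v$ has denominator exactly $f$. This has degree $p$ in $\tau$. So $v$ lies in no proper $H$-invariant subspace of $\mathbb C(y)^p$, and $W$ is invertible.

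By (7), the matrices $W^TW$, $W^THW$ and $W^TV$ equal their primed versions. Thus $\Gamma=W'W^{-1}$ satisfies

$$\Gamma^T\Gamma=I,\qquad \Gamma H=H'\Gamma,\qquad \Gamma V=V'.$$

Its entries are real rational functions of $y$, homogeneous of degree zero.

*Step 3: $\Gamma$ is constant.* For $r=1$, this follows from homogeneity. For $r\ge2$, take any irreducible $q\in\mathbb C[y]$, and let $R=\mathbb C[y]_{(q)}$ and $\mathcal A=R[\tau]/(f)$. By Step 1, $\mathcal A$ is a normal domain that is finite over a discrete valuation ring. It is therefore a principal ideal domain.

Let $\tau$ act as $H$. Then $\mathbb C(y)^p$ is one-dimensional over the fraction field of $\mathcal A$, and this field acts by symmetric matrices. Both $\Lambda=R^p$ and $\Gamma^{-1}\Lambda$ are finitely generated $\mathcal A$-submodules, so $\Gamma^{-1}\Lambda=\varphi\Lambda$ for some $\varphi$ in the fraction field.

Both are also self-dual $R$-lattices for the standard bilinear form. Taking duals gives $\varphi\Lambda=\varphi^{-1}\Lambda$. So $\varphi^2$ is a unit of $\mathcal A$, and hence so is $\varphi$. Therefore $\Gamma\in GL_p(R)$. Since $q$ was arbitrary, $\Gamma$ is polynomial of degree zero.

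The matrix $T=C^{-1}\Gamma^TC'$ now satisfies $T^T\Theta T=\Theta'$ and $(I_m,0)T=(I_m,0)$. □

*Proof of Theorem 1.1.* Let $F'$ be the field generated over $F$ by the competing cores. Its transcendence degree over $F$ is less than $K$. So the $rK$ true loadings have transcendence degree greater than $(r-1)K$ over $F'$. Hence the loadings of some layer $k_0$ are algebraically independent over $F'$.

With the polynomials of Proposition 1, put $\phi_l(y)=P_l(\Sigma'(y))/P_0(\Sigma'(y))$. Genericity gives $P_0(\Sigma^k)\ne0$, so

$$\phi_l(z_k')=u_{lk}\qquad\text{for all }l,k.\tag{8}$$

Taking $k=k_0$ shows that $\phi_1,\dots,\phi_r$ are algebraically independent, and that the competing loadings of layer $k_0$ are algebraically independent over $F'$. The equation $\Sigma'(y)=\Sigma(1,\phi(y))$ is defined over $F'$, is homogeneous of degree zero, and holds at $z'_{k_0}$. It therefore holds identically.

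Write $\phi_l=\psi_l/\psi_0$ with real forms $\psi_0,\dots,\psi_r$ of the same degree and with no common factor. They are algebraically independent, so Proposition 3 gives $p'\ge p$.

If $p'=p$, Proposition 3 also gives $\psi(y)=Ay$ after scaling, with $A$ as in (2). By (8), $Az_k'=z_k$ for every $k$. Proposition 4, applied to $\Theta'(A^{-1}x)$, supplies $T$. □

**Remark 3.** Several ideas come from earlier work.

- Bounding the degree of a rational map by pulling back forms with poles is the classical adjoint, or Noether–Fano, method; see [7].
- Proposition 2 says, roughly, that $\{f=0\}$ has mild singularities. For a common support, it is closely related to the theorem of [8] on square-free polynomials. Our direct proof allows a different support for each core.
- Proposition 4 treats known loadings and is classical in substance. It is Kalman's uniqueness of minimal realizations for $r=1$, and it goes back to Dixon for smooth plane curves. See [9] for singular hypersurfaces.
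- The count of layers is in the spirit of [10].

## 3 Discussion about the Conditions

**Proposition 5.** *Consider a generic model with connected common support $G$ and $p\ge r+2$. If every model with support $G$ and the same $\Sigma^1,\dots,\Sigma^K$ is equivalent to it, then*

$$(\kappa-r)K\ \ge\ r(p-r-1)+(r-1)|G|\ >\ 0 .$$

*Proof.* The models with support $G$ form an open set of dimension $s+rK$, and their covariances lie in a set of dimension at most $\kappa K$. So the fiber through a generic model has dimension at least $s-(\kappa-r)K$.

Let $\mathcal S$ be the space of complex tuples of cores supported on $G$. Consider the map $(T,\Theta)\mapsto T^T\Theta T$ on $GL_p(\mathbb C)\times\mathcal S$. Evaluate its differential at $T=I$ and at diagonal cores with pairwise non-proportional forms $\Theta(x)_{aa}$. The image contains $\mathcal S$, and it contains two more dimensions for each non-edge of $G$. So the generic rank is at least $s+p(p-1)-2|G|$, and the generic fiber has dimension at most $p+2|G|$.

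By equivariance, this bound applies to the fiber over the true cores. The matrix $A$ adds at most $r(r+1)$ dimensions to the equivalence class. Thus $s-(\kappa-r)K\le p+2|G|+r(r+1)$. Substituting $s=(r+1)(p+|G|)$ gives the claim. □

**Remark 4.** The conditions in cases 1 and 2 are therefore necessary as well as sufficient. In these cases, for fixed $r\ge2$ and $m$, the number of layers needed has the order of $|G|$, so the bound $K>s$ has the right order.

For connected $G$, we always have $\kappa\ge2m-1$. The attainable Schur complements are stable under adding a positive diagonal matrix, and under $M\mapsto DMD$ for positive diagonal $D$. By (C), a generic $M$ has a connected graph. These operations move its diagonal and the $m-1$ entries on a spanning tree independently. Equality holds when $O$ is an initial segment of a path, since $M$ is then tridiagonal.

**Remark 5.** In case 3, $m=r$ nodes are not enough in general. Let $G_0$ be the path $1,2,\dots,p$, and let the other graphs be empty. Then the $M^k$ differ only on the diagonal. For every $K$, they are fitted without hidden nodes by $\Theta_0'=(\Theta_0)_{OO}$ and $\Theta_l'=e_le_l^T$.

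**Remark 6.** The condition $p\ge r+2$ cannot be dropped. Take $r=m=2$, $p=3$, and common support $\{12,13\}$. Use $b=\Omega_{13}$ and $c=\Omega_{33}$ as loadings. Then

$$M^k=M_0-\mathcal L(w_kw_k^T),\qquad w_k=(b_k,c_k)^T/\sqrt{c_k},$$

where $\mathcal L$ is a linear map of symmetric $2\times2$ matrices that fixes $e_1e_1^T$ and is otherwise generic.

On the real projective line, $\det\mathcal L^{-1}(vv^T)$ has a simple zero at $v=e_1$. So $\mathcal L^{-1}(vv^T)$ is positive definite on an arc from $e_1$ to another point $v_0$. At that point, $\mathcal L^{-1}(v_0v_0^T)=ge_1e_1^Tg^T$ for some $g\in GL_2(\mathbb R)$.

Replace $w_k$ by $w_k'=g^{-1}w_k$, and $\mathcal L(X)$ by $\mathcal L(gXg^T)$. Put $b'=w'_1w'_2$ and $c'=(w'_2)^2$, which is positive in every layer by genericity. This gives a model with the same $M^k$, with $\Omega'_{O3}=b'v_0$ and $\Omega'_{33}=c'$. Its Schur complement has its pole in the direction $v_0v_0^T$ rather than $e_1e_1^T$. The two models are therefore inequivalent, for every $K$.

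## 4 An extension to the graph and its estimation

The matrix $T$ can mix the hidden nodes. Sparsity recovers their graph in the following two settings.

- **(a) Fixed edge weights.** Here $r\ge2$, $G_0=G$, and $G_1,\dots,G_r$ are empty. A model is *admissible* if its cores $\Theta'_1,\dots,\Theta'_r$ are diagonal and its graph has at most $|G|$ edges.
- **(b) Bounded degree.** The cores have common support $G$ of maximum degree at most $\Delta$, and $r\ge2\Delta+2$. A model is *admissible* if its graph has maximum degree at most $\Delta$ and at most $|G|$ edges.

**Proposition 6.** *Let the true model be generic and as in (a) or (b). Every admissible equivalent model has graph $G$, up to relabeling the hidden nodes. In (a), $T$ only permutes and rescales the hidden nodes. The same holds in (b) if no hidden node has its closed neighborhood contained in that of another node.*

*Proof.* In (a), the form of $A$ implies that $T^T\Theta_1T$ and $T^T\Theta_2T$ are diagonal. So $T^{-1}\Theta_1^{-1}\Theta_2T$ is diagonal. The diagonal matrix $\Theta_1^{-1}\Theta_2$ has distinct eigenvalues, so each column of $T$ has one nonzero entry.

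In (b), every $T^T\Theta_lT$ is supported on the competing graph $G'$. Let $\xi$ be a column of $T$, scaled to have an entry 1, and let $\nu$ be the size of its support. The matrix $(\Theta_0\xi,\dots,\Theta_r\xi)$ has rank at most $\Delta+1$.

Its entries in the rows of $\operatorname{supp}\xi$ are linearly independent forms in $\theta$ over $\mathbb Q(\xi)$, since each contains its own diagonal entry. If $\nu>\Delta+1$, the rank condition lowers the transcendence degree of $\theta$ over $\mathbb Q(\xi)$ by at least $(\nu-\Delta-1)(r-\Delta)\ge\nu$. But $\mathbb Q(\xi)$ has transcendence degree at most $\nu-1$. Hence $\nu\le\Delta+1$.

Let $\xi,\zeta$ be the scaled columns of two distinct nodes that are not adjacent in $G'$. Then $\xi^T\Theta_l\zeta=0$ for all $l$. Suppose their supports meet, or are joined by an edge of $G$. We then have $r+1$ independent linear conditions on $\theta$ over a field of transcendence degree at most $2\Delta$, which is impossible.

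Choose a permutation $\sigma$ that fixes $O$ pointwise and has $T_{\sigma(a),a}\ne0$ for all $a$. For closed neighborhoods, we have just shown that

$$T_{ia}\ne0\quad\Longrightarrow\quad N_G[i]\subseteq\sigma(N_{G'}[a]).$$

Taking $i=\sigma(a)$ gives $G\subseteq\sigma(G')$, and the edge count gives equality. So $T_{ia}\ne0$ implies $N_G[i]\subseteq N_G[\sigma(a)]$. Under the last hypothesis, this forces $i=\sigma(a)$ for hidden $i$. The observed rows of $T$ are fixed by (2). □

Now let $S^k$ be the sample covariance of $n$ independent observations of the nodes $O$ in layer $k$, and let $Q^k(M)=\operatorname{tr}(S^kM)-\log|M|$. Let $\mathcal P$ be a compact set of admissible models on $p$ nodes that contains the truth. As in [1], we consider any estimate in $\mathcal P$ such that

$$\sum_kQ^k(\hat M^k)\le\sum_kQ^k(M^k).\tag{9}$$

**Theorem 4.1.** *Suppose the true model satisfies the assumptions of Theorem 1.1 and either (a) or (b), and let $K>s$. Keep the model fixed and let $n\to\infty$. With probability tending to 1, the estimated graph equals $G$ up to relabeling the hidden nodes. Moreover, with $T$ as in (2),*

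$$\inf_T\sum_{k=1}^K\big\|\hat\Omega^k-T^T\Omega^kT\big\|_F=O_P(n^{-1/2}).$$

*Proof.* Let $E^k=\hat M^k-M^k$. The function $-\log|M|$ is strongly convex on bounded convex sets of positive definite matrices. So (9) gives

$$c\sum_k\|E^k\|_F^2\le\sum_k\big|\operatorname{tr}\big((S^k-\Sigma^k)E^k\big)\big|$$

for some $c>0$. Hence $E^k=O_P(n^{-1/2})$.

Let $\Phi$ map a model to $(M^1,\dots,M^K)$, and let $\mathcal Z\subseteq\mathcal P$ be the compact set on which $\Phi$ takes its true value $\Phi^*$. An admissible model on $p$ nodes has at most $s$ nonzero entries on or above the diagonals. By Theorem 1.1 and Proposition 6, every $\zeta\in\mathcal Z$ has a relabeled copy of $G$ as its graph.

Models of $\mathcal P$ near $\zeta$ contain all these edges, so by the edge budget they have the same graph. After relabeling, they lie in the open set $\mathcal X\subseteq\mathbb R^{s+rK}$ of models with the true sparsity pattern.

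On $\mathcal X$, the map $\Phi$ is rational over $\mathbb Q$, and $\Phi^*$ is a generic point of the Zariski closure $Y$ of its image. The singular points of $Y$ and the critical values of $\Phi:\mathcal X\to Y$ lie in a proper subvariety defined over $\mathbb Q$, by the algebraic Sard theorem. So $\Phi$ is a submersion to $Y$ at $\zeta$.

Consequently, every model of $\mathcal P$ in some neighborhood of $\zeta$ is within a constant times $\|\Phi-\Phi^*\|$ of an exact fit in $\mathcal X$. That fit is equivalent to the truth by Theorem 1.1. Finitely many such neighborhoods cover $\mathcal Z$, and $\|\Phi-\Phi^*\|$ is bounded away from zero on the rest of $\mathcal P$. Both claims follow. □

**Remark 7.** Take setting (a) with $r=2$, any connected graph on $p\ge4$ nodes, generic parameters, and $K>3p+|G|$. Among admissible models with at most $p$ nodes, any three observed nodes determine the entire weighted graph, up to the labels and scales of the hidden nodes.

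**Remark 8.** The constant in Theorem 4.1 depends on the model and can be very large. Suppose two models share a graph, have eigenvalues in $[\tau_1,\tau_2]$, and their $\Omega^k$ differ only in rows and columns of nodes at distance at least $D$ from $O$. In the series $\Omega^{-1}=\tau_2^{-1}\sum_i(I-\Omega/\tau_2)^i$, the observed blocks agree for $i<2D$. Hence

$$\|\Sigma^k-\Sigma'^k\|_2\le2\tau_1^{-1}(1-\tau_1/\tau_2)^{2D}.$$

Distant nodes are identifiable, but their effect on the data is exponentially small.

## 5 Next

- Find the exact number of layers between Proposition 5 and Theorem 1.1, and classify the exceptions with $p\le r+1$.
- Treat cores with zeros on the diagonal, and loadings with sparse columns. Our genericity assumption excludes both.
- Find an efficient algorithm and finite-sample bounds for the hidden nodes within a fixed distance of $O$.
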